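\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Coset Shaping of All Bits of a Given Linear Code in Cubic Time, up to a Redundancy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how to shape all bits of a given long binary linear code, parity bits included, with $O(n^3)$ operations. The transmitted words lie in one coset of the code, after bit interleaving if a signal carries several bits. Averaged over a seed that is drawn once, the signals are exactly independent with the target distribution $P$, so every decoder performs as under ideal shaping. The rate loss is bounded through the erasure behavior of the code. It can be made arbitrarily small for every capacity-achieving family whose redundancy is below an explicit threshold $D(P)$, which equals $2p$ for a Bernoulli$(p)$ input with $p\le 1/2$. Consequently, on a binary-input memoryless channel, any mutual information above $\log_2(5/4)\approx0.322$ bit is achieved inside a single coset of any linear codes that achieve the capacity of an associated symmetric channel, with one call to their decoder. For Gray-labeled PAM and random linear codes, the shaper approaches the AWGN capacity at every SNR of at least 10 dB, with a decoder of unrestricted complexity.
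\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{quiprobable} signaling costs up to 1.53 dB on the AWGN channel, and it is generally suboptimal on asymmetric channels. Shaping recovers the loss by giving the input a nonuniform distribution $P$. The difficulty is that the error-correcting codes (ECCs) in use are linear, and systematic encoding produces nearly uniform parity bits.

\emph{Probabilistic amplitude shaping} (PAS) \cite{pas} places the parity bits on the signs of PAM signals. It needs a symmetric $P$ and at most one parity bit per signal. On-off keying has no sign bit, and sending the parity bits unshaped loses rate \cite{git}.

Parity bits can be shaped by selecting among several words that represent the same message, a principle familiar from trellis shaping \cite{forney92}. A code with $\rho$ parity bits per signal should then carry $H(P)-\rho$ message bits per signal. B\"ocherer, Lentner, Cirino, and Steiner \cite{llps} observed that no efficient encoder is known for this rate. They proposed a syndrome distribution matcher of exponential complexity and asked for an efficient one. The \emph{coset shaping} of Bocharova, Bollauf, and Kudryashov \cite{bbk}, which is our starting point, shapes message and parity bits together by a minimum-energy search. At a fixed shaping rate this search is also exponential, and its low-complexity version is presented with all parity bits on the signs. Faster encoders for particular LDPC codes were evaluated by simulation in \cite{wiegart,lentner}.

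The known constructions with proofs restrict the code or change the transmission format. Polar codes can be shaped thanks to their own structure \cite{honda}. Other schemes use a many-to-one signal mapping, a chain of blocks, or a nested pair of codes with a suitable algorithm for each \cite{mhu,lego}. Muramatsu \cite{muramatsu} achieves capacity inside one coset, but assumes a sampler for $P$ under linear constraints.

In this paper, the ECC and its decoder are given, and we construct a shaper of complexity $O(n^3)$ for them. The results hold for large code length $n$, and the constant in $O(n^3)$ depends on the permitted rate gap.
\begin{itemize}
\item The shaper outputs words of one coset of the bit-interleaved code. Averaged over its seed, the signals are exactly i.i.d.\ with distribution $P$. The rate is $H(P)-\rho$ minus an explicit function of one erasure parameter of the code (Theorem~\ref{th:main}).
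\item This function tends to zero for every capacity-achieving family with $\rho<D(P)$, where $D(P)$ is the value of a linear program (Corollary~\ref{cor:lossless}).
\item Consider a binary-input channel with $\Pr(X=1)=p\le1/2$ and $H(X|Y)<2p$. Every linear code that approaches the capacity of the symmetrized channel can be shaped to approach $I(X;Y)$ with the same decoder (Theorem~\ref{th:binary}). The condition holds whenever $I(X;Y)>\log_2(5/4)$.
\item With random linear codes, Gray-labeled PAM, and typical-set decoding, the shaper approaches the AWGN capacity at every SNR of at least 10 dB (Theorem~\ref{th:awgn}).
\end{itemize}

The encoder fixes some code bits and solves the parity checks for the others. This step goes back to Prange \cite{prange} and to Kuznetsov and Tsybakov \cite{kt}. A version for multibit symbols appears in \cite{khattar}. Prange's algorithm has also been used as a sampler, in \cite{wave} and by Zhou \emph{et al.}, as described in \cite[Sec.~6.3.3]{augustino}. The latter sampler is exact when its linear systems have full rank, which is not the case for LDPC codes of bounded degree. We add two ingredients. First, the message chooses \emph{where} the solved bits are placed, through a concatenated code \cite{forney66}. This recovers the rate that fixed parity positions lose. Second, one sweep of Metropolis updates \cite{metropolis} makes this choice compatible with the coset. It preserves the distribution exactly, whatever the rank.

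Section~\ref{sec:prelim} introduces masks and the erasure parameter. Section~\ref{sec:scheme} describes the shaper, and Section~\ref{sec:analysis} analyzes it. Error probability and capacity are treated in Section~\ref{sec:bounds}, and Section~\ref{sec:num} evaluates the rate for LDPC codes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[i:j]=\{i,\dots,j\}$. Logarithms are to base 2, $H(\cdot)$ is entropy, and $h_2$ is the binary entropy function. A signal has a label in $\F^m$, and a word $\bs x=(x_1,\dots,x_N)$ of $N$ labels has $n=mN$ bits $x_{ij}$.

The ECC $\C$ is a binary linear $[n,n-r]$ code, and $\rho=r/N$. Let $\bs h_1,\dots,\bs h_n\in\F^r$ be the columns of its parity-check matrix. For $\mathcal S\subseteq[1:n]$, the span of the columns indexed by $\mathcal S$ is $\langle\mathcal S\rangle$, and its dimension is $\rk\mathcal S$. An \emph{interleaver} is a bijection $\Pi:[1:N]\times[1:m]\to[1:n]$. It defines the syndrome
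\[
\sigma(\bs x)=\sum_{i,j}x_{ij}\bs h_{\Pi(i,j)} .
\]

An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $2^{-cN}$ for $N\ge N_0$. Here $c>0$ and $N_0$ may depend on the fixed parameters, but not on the code or the message. We use Hoeffding's inequality, with and without replacement \cite{hoeffding}, and Azuma's inequality. We also use two standard facts.
\begin{itemize}
\item[F1)] If a function of a uniform permutation of $\Theta(N)$ elements changes by $O(1)$ under a transposition, then for each $\gamma>0$ it is within $\gamma N$ of its mean w.h.p.\ \cite{mcdiarmid}.
\item[F2)] For each $\gamma>0$ there are $\tau>0$ and, for all large lengths, binary linear codes of rate at least $1-\gamma$ that can be encoded, and decoded from any fraction $\tau$ of errors, in quadratic time \cite{sipser}.
\end{itemize}

\subsection{Masks for Shaped Signaling}

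A \emph{mask} is a string $t\in\{0,1,*\}^m$, and $d(t)$ is its number of stars. We identify $t$ with the set of $2^{d(t)}$ labels obtained by filling in the stars. A sequence $\bs t$ of $N$ masks is identified with $t_1\times\dots\times t_N$.

\begin{definition}
A distribution $Q$ on masks \emph{represents} $P$ if a uniform element of a random mask $T\sim Q$ has distribution $P$. Put
\[
D_Q=\E\, d(T),\qquad \nu_Q=\Pr(X'\notin T),
\]
where $X'\sim P$ is independent of $T$. The \emph{threshold} $D(P)$ is the maximum of $D_Q$ over all $Q$ that represent $P$.
\end{definition}

\begin{example}\label{ex:binary}
Let $m=1$ and $P(1)=p\le1/2$. The choice $Q(*)=2p$, $Q(0)=1-2p$ represents $P$ and has $\nu_Q=p(1-2p)$. Every representation satisfies $Q(*)/2\le p$, so $D(P)=2p$.
\end{example}

\begin{example}\label{ex:pam}
Consider $2^m$-PAM with the binary reflected Gray labeling and a symmetric $P$ with amplitude distribution $q$. Halve the ordered set of amplitudes repeatedly into dyadic intervals. An interval $\mathcal I$ of $2^i$ amplitudes, taken with both signs, is a mask with $i+1$ stars. Let $q_{\mathcal I}=\min_{a\in\mathcal I}q(a)$. Give this mask the probability $|\mathcal I|(q_{\mathcal I}-q_{\mathcal I'})$, where $\mathcal I'$ is the parent of $\mathcal I$, and $q_{\mathcal I'}=0$ if there is no parent. The contributions to each amplitude telescope to $q(a)$, so $P$ is represented. The masks with at least $i+1$ stars have total probability $\mu_i=2^i\sum_{|\mathcal I|=2^i}q_{\mathcal I}$. Hence
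\begin{equation}\label{eq:pam}
D(P)\ge1+\sum_{i=1}^{m-1}\mu_i .
\end{equation}
For 8-PAM with $q=(0.4,0.3,0.2,0.1)$ this gives $D(P)\ge2.2$. Thus $\rho<D(P)$ for all code rates above $4/15$, whereas PAS needs rate at least $2/3$.
\end{example}

\subsection{The Erasure Parameter of a Code}

\begin{definition}
Order $[1:n]$ uniformly at random, and let $\mathcal S_j$ consist of the first $j$ elements. For $j\in[0:n-1]$ and $0<\theta<1$, put
\[
\eta_j=\Pr(\rk\mathcal S_{j+1}>\rk\mathcal S_j),\qquad
\eta_\C(\theta)=\eta_{\lfloor\theta n\rfloor}.
\]
\end{definition}

In other words, $\eta_\C(\theta)$ is the probability that a random code bit is determined by the other bits after a fraction $\theta$ of them is erased. It is one minus the erasure EXIT function \cite{exit}, taken with a fixed number of erasures. By exchangeability $\eta_j$ is nonincreasing in $j$, and
\begin{equation}\label{eq:area}
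\E\rk\mathcal S_\ell=\sum_{j<\ell}\eta_j=r-\sum_{j\ge\ell}\eta_j .
\end{equation}

\section{Coset Shaping with Masks}\label{sec:scheme}

A \emph{shaper} has a random \emph{seed}, independent of the message and known at both ends. The seed includes a uniform interleaver $\Pi$ and a syndrome $\bs s$. Given the seed, a deterministic encoder maps a message $\bs u\in\F^k$ to a word $\bs x$ with $\sigma(\bs x)=\bs s$, and a deterministic \emph{deshaper} estimates $\bs u$ from $\bs x$. The seed is drawn once, when the system is designed.

Fix $Q$ representing $P$. The syndromes that a mask sequence $\bs t$ can produce form the affine space
\[
\A(\bs t)=\{\sigma(\bs x):\bs x\in\bs t\}.
\]
The construction has integer parameters $b,k_0,k_1,k_2$, chosen in Section~\ref{sec:analysis}. The first two do not grow with $N$. It is set up as follows, with independent randomness in different steps.
\begin{enumerate}
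\item Draw $\Pi$ and an independent \emph{base sequence} $\bs B\sim Q^N$. Then draw $\bs s$ uniformly from $\A(\bs B)$.
\item Use a uniform permutation $\pi$ to split $[1:N]$ into $N_{\rm b}=\lfloor N/b\rfloor$ ordered blocks of length $b$ and fewer than $b$ leftover positions.
\item For each block draw a \emph{short shaping code}, which is a list of $2^{k_0}$ independent words from $Q^b$. Draw a mask from $Q$ for each leftover position.
\item Draw a uniform dither $\bs w\in\F^n$. Fix an outer $[N_{\rm b}k_0,k_1]$ code as in F2.
\end{enumerate}

A message $\bs u=(\bs u_1,\bs u_2)\in\F^{k_1}\times\F^{k_2}$ is encoded in three steps.
\begin{enumerate}
\item \emph{Proposal.} Encode $\bs u_1$ by the outer code. Each group of $k_0$ resulting bits selects a word of one short shaping code, which is written into its block. With the leftover masks, this gives $\bs M=(M_1,\dots,M_N)$.
\item \emph{Sweep.} Put $\bs T^{(0)}=\bs B$. For $i=1,\dots,N$, let $\bs T'$ be $\bs T^{(i-1)}$ with its $i$th entry replaced by $M_i$, and put
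\begin{equation}\label{eq:sweep}
\bs T^{(i)}=\begin{cases}
\bs T'&\text{if }\A(\bs T')=\A(\bs T^{(i-1)}),\\
\bs T^{(i-1)}&\text{otherwise.}
\end{cases}
\end{equation}
In the second case position $i$ is \emph{rejected}. Let $\bs T=\bs T^{(N)}$.
\item \emph{Solution.} Since $\bs s\in\A(\bs B)=\A(\bs T)$, the set $\{\bs x\in\bs T:\sigma(\bs x)=\bs s\}$ is a nonempty affine space. Its dimension satisfies
\begin{equation}\label{eq:kappa}
\kappa\ge\sum_i d(T_i)-r .
\end{equation}
Parametrize it by $\F^\kappa$ using Gaussian elimination. Output the word whose parameter is the first $\kappa$ bits of $(\bs u_2,0,\dots,0)\oplus\bs w$.
\end{enumerate}

The deshaper treats $\bs x$ as a noisy observation of $\bs M$. It decodes the short shaping codes by the rule in Lemma~\ref{lem:inner} and then decodes the outer code to obtain $\bs u_1$. It repeats the proposal and the sweep to find $\bs T$, and reads $\bs u_2$ from the parameter of $\bs x$.

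\begin{example}
Take the $[6,3]$ code of \cite[Example~1]{bbk}, with columns $110$, $101$, $011$, $100$, $010$, $001$. Let $m=1$ and let $\Pi$ be the identity. The sequence $\bs B=(0,0,0,*,*,*)$ has its stars on the systematic parity positions, and $\A(\bs B)=\F^3$. For $\bs M=(*,*,*,0,0,0)$, the first five replacements are accepted. The sixth is rejected because the first three columns have rank 2. Thus $\bs T=(*,*,*,0,0,*)$. If $\bs s=100$, the solutions are $010001$ and $101001$.
\end{example}

Both maps take $O(n^3)$ operations. Let $\mathcal S$ be the set of code positions of the stars outside signal $i$. The test in \eqref{eq:sweep} asks whether $B_i$ and $M_i$ contribute the same set of at most $2^m$ vectors modulo $\langle\mathcal S\rangle$. Keep the parity-check matrix row-reduced so that a basis of the starred columns consists of unit vectors. Reduction modulo their span then amounts to ignoring the pivot rows. Adding or removing a star needs at most one pivot operation, of cost $O(n^2)$, so the sweep costs $O(n^3)$. The solution step has the same cost. The short codes have constant size, and the outer code is covered by F2.

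\section{Asymptotic Analysis}\label{sec:analysis}

\begin{theorem}\label{th:main}
Let $Q$ represent a distribution $P$ on $\F^m$. Fix $0<\theta<D_Q/m$, $\epsilon>0$, and $\eta\ge0$ such that $\lambda=m\nu_Q\eta<1/2$. There are $c>0$ and $N_0$ for which the following holds. Every binary linear code $\C$ of length $n=mN$, with $N\ge N_0$ and $\eta_\C(\theta)\le\eta$, has a shaper of complexity $O(n^3)$ and rate
\begin{equation}\label{eq:rate}
\frac kN\ge H(P)-\rho-h_2(\lambda)-m\lambda-\epsilon
\end{equation}
such that, for every message and with probabilities taken over the seed,
\begin{itemize}
\item[a)] $\bs x$ has distribution $P^N$ and is independent of $\Pi$;
\item[b)] the deshaper errs with probability at most $2^{-cN}$.
\end{itemize}
\end{theorem}

Until the end of the proof, the hypotheses of the theorem are in force and the message is fixed. Then $\bs M\sim Q^N$, and $\bs M$ is independent of $(\Pi,\bs B,\bs s,\bs w)$. We first determine the distribution of the output.

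\begin{proposition}\label{pr:exact}
For each $i\in[0:N]$ and each value of $\Pi$, the entries of $\bs T^{(i)}$ and $M_{i+1},\dots,M_N$ are i.i.d.\ with distribution $Q$. Given $(\Pi,\bs B,\bs M)$, the word $\bs x$ is uniform on $\bs T$. In particular, a) holds.
\end{proposition}

\begin{proof}
Fix $\Pi$. Consider the map on pairs $(\bs t,t')$ that exchanges $t_i$ and $t'$ if this leaves $\A(\bs t)$ unchanged, and otherwise does nothing. An allowed exchange can be reversed by an allowed exchange, so the map is an involution. It only permutes the $N+1$ masks of its argument, so it preserves $Q^{N+1}$. Step $i$ applies this map to $(\bs T^{(i-1)},M_i)$ and does not involve $M_{i+1},\dots,M_N$. The first claim follows by induction.

Given $(\Pi,\bs B,\bs M)$, the syndrome $\bs s$ is uniform on $\A(\bs B)=\A(\bs T)$. Given also $\bs s$, the dither makes $\bs x$ uniform on $\bs T\cap\sigma^{-1}(\bs s)$. These sets partition $\bs T$ and have equal sizes, so $\bs x$ is uniform on $\bs T$. Part a) follows because $\bs T\sim Q^N$ for each $\Pi$.
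\end{proof}

It remains to show that $\bs x$ reveals the proposal. We start by passing from the average $\eta_\C(\theta)$ to a bound that holds w.h.p.

\begin{lemma}\label{lem:span}
Fix $\theta<\theta_1<\theta_2<1$ and $\gamma>0$. Let $\mathcal S$ be a uniform subset of $[1:n]$ of size $\ell\in[\theta_1n,\theta_2n]$, and let $z(\mathcal S)$ be the number of $j$ with $\bs h_j\notin\langle\mathcal S\rangle$. Then $z(\mathcal S)\le(\eta+\gamma)(n-\ell)$ w.h.p., uniformly in $\ell$.
\end{lemma}

\begin{proof}
We may assume $\eta+\gamma<1$ and $\mathcal S=\mathcal S_\ell$. Put
\[
a=\big\lfloor n\min\{\theta_1-\theta,\ \gamma(1-\theta_2)/2\}\big\rfloor
\]
and $G=\rk\mathcal S_\ell-\rk\mathcal S_{\ell-a}$. Since $\ell-a\ge\theta n$, we have $\E G\le\eta a$. A transposition changes each of the two ranks by at most one. By F1, $G\le(\eta+\gamma/4)a$ w.h.p.

For $\ell-a\le j<\ell$, given the first $j$ elements, the next one raises the rank with probability
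\[
\frac{z(\mathcal S_j)}{n-j}\ge\frac{z(\mathcal S_\ell)}{n-\ell+a}.
\]
By Azuma's inequality, $G$ is w.h.p.\ at least the sum of these conditional probabilities minus $\gamma a/4$. Combining the two bounds gives
\[
z(\mathcal S_\ell)\le(\eta+\gamma/2)(n-\ell+a)\le(\eta+\gamma)(n-\ell),
\]
where we used $a\le\gamma(n-\ell)/2$.
\end{proof}

\begin{lemma}\label{lem:mismatch}
For every fixed $\lambda'>\lambda$, w.h.p.\ at most $\lambda'N$ positions satisfy $x_i\notin M_i$.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. Choose an integer $L$ and numbers $\theta_1,\theta_2$ with
\[
\theta<\theta_1<(1-1/L)D_Q/m<\theta_2<1 .
\]
Cut $[1:N]$ into $L$ intervals whose lengths differ by at most one. Consider one of them, $\mathcal I=[i_0+1:i_1]$. Let $\mathcal S$ be the set of code positions of the stars of $\bs T^{(i_0)}$ outside $\mathcal I$. These stars stay in place while the sweep passes through $\mathcal I$.

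Call $i\in\mathcal I$ \emph{exposed} if one of the $m$ columns of signal $i$ lies outside $\langle\mathcal S\rangle$. If $i$ is not exposed, changing the $i$th mask cannot change $\A$. So only exposed positions are rejected.

By Proposition~\ref{pr:exact}, $\bs T^{(i_0)}\sim Q^N$ independently of $\Pi$. Hence $\theta_1n\le|\mathcal S|\le\theta_2n$ w.h.p. Given $\bs T^{(i_0)}$, the set $\mathcal S$ is uniform among the sets of its size. Given also $\mathcal S$, the $m|\mathcal I|$ code positions of $\mathcal I$ form a uniform subset of its complement. Lemma~\ref{lem:span} and Hoeffding's inequality without replacement show that w.h.p.\ at most $m(\eta+2\gamma)|\mathcal I|$ positions of $\mathcal I$ are exposed.

Let $v_i=|B_i\setminus M_i|/|B_i|$, so that $0\le v_i\le1$ and $\E v_i=\nu_Q$. The entries of $\bs T^{(i_0)}$ in $\mathcal I$ are the $B_i$. By Proposition~\ref{pr:exact}, the pairs $(B_i,M_i)$, $i\in\mathcal I$, are i.i.d.\ and independent of $(\Pi,\mathcal S)$, hence of the exposed set. Applying Hoeffding's inequality in each of the $L$ intervals, we get w.h.p.
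\[
\sum_{i\text{ rejected}}v_i\le\sum_{i\text{ exposed}}v_i
\le\big(m\nu_Q(\eta+2\gamma)+\gamma\big)N .
\]

Finally, given $(\Pi,\bs B,\bs M)$, the $x_i$ are independent and uniform on the $T_i$. The event $x_i\notin M_i$ has probability $v_i$ at a rejected position and zero elsewhere. The number of such events is therefore at most $(\lambda+(2m+2)\gamma)N$ w.h.p. Take $\gamma$ small enough.
\end{proof}

We now choose a decoding metric for the short codes. Fix $\lambda'\in(\lambda,1/2)$ with $h_2(\lambda')+m\lambda'\le h_2(\lambda)+m\lambda+\epsilon/8$, and put
\begin{align*}
V(x|t)&=(1-\lambda')2^{-d(t)}\mathbf 1\{x\in t\}+\lambda'2^{-m},\\
V(x)&=\sum_tQ(t)V(x|t),\qquad \varphi(t,x)=\log\frac{V(x|t)}{V(x)},\\
J&=H(P)-D_Q-h_2(\lambda)-m\lambda-\epsilon/4 .
\end{align*}
The function $\varphi$ is bounded, and
\begin{equation}\label{eq:norm}
\sum_tQ(t)2^{\varphi(t,x)}=1\quad\text{for every }x .
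\end{equation}
The deshaper can err only if one of the following events occurs:
\begin{align*}
\mathcal E_\alpha:&\quad \kappa<k_2,\\
\mathcal E_\beta:&\quad \textstyle\sum_i\varphi(M_i,x_i)<NJ,\\
\mathcal E_\gamma:&\quad \mathcal E_\beta\text{ does not occur, but }\bs u_1\text{ is decoded wrongly}.
\end{align*}

\begin{lemma}\label{lem:metric}
W.h.p., $\mathcal E_\beta$ does not occur.
\end{lemma}

\begin{proof}
The quantity $\log V(x|t)+d(t)$ is at least $\log(1-\lambda')$ if $x\in t$. Otherwise it is at least $\log\lambda'-m$, which is smaller. On the event of Lemma~\ref{lem:mismatch}, therefore,
\[
\sum_i\log V(x_i|M_i)\ge-\sum_id(M_i)-N\big(h_2(\lambda')+m\lambda'\big).
\]
The $d(M_i)$ are i.i.d.\ with mean $D_Q$. By a), the variables $-\log V(x_i)$ are i.i.d., and their mean is at least $H(P)$ by Gibbs' inequality. Apply Hoeffding's inequality to both sums with deviation $\epsilon N/16$.
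\end{proof}

\begin{lemma}\label{lem:inner}
There are constants $b,k_0$ and an outer code with $k_1\ge N(J-\epsilon/2)$ such that, w.h.p., $\mathcal E_\gamma$ does not occur.
\end{lemma}

\begin{proof}
If $J\le\epsilon/2$, take $b=1$ and $k_0=k_1=0$, so that $\bs M$ is part of the seed. Otherwise let $\gamma=\epsilon/(10m)$, take $\tau$ from F2, and put $k_0=\lfloor b(J-2\gamma)\rfloor$. For $b\ge1/\gamma$ and large $N$, since $J\le m$,
\[
k_1\ge(1-\gamma)(N-b)(J-3\gamma)\ge N(J-\epsilon/2).
\]
In each block, the deshaper outputs the unique word of the short code whose sum of $\varphi$ against $\bs x$ is at least $b(J-\gamma)$. If there is no unique such word, it outputs the first word.

For every value of $\pi$, the masks in $\bs M$ and in the unselected words are i.i.d. So $\pi$ and the unselected words are independent of each other and of $(\bs M,\Pi,\bs B,\bs s,\bs w)$, which determines $\bs x$. Condition on a pair $(\bs M,\bs x)$ outside $\mathcal E_\beta$.

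The metric of the selected word is the sum of $b$ values sampled without replacement from $N$ bounded values with mean at least $J$. For large $b$, it is below $b(J-\gamma)$ with probability at most $\tau/4$. A transposition in $\pi$ affects at most two blocks. By F1, this failure occurs in at most $\tau N_{\rm b}/2$ blocks w.h.p.

Now condition also on $\pi$. By \eqref{eq:norm} and Markov's inequality, some unselected word of a given block reaches the threshold with probability at most $2^{k_0-b(J-\gamma)}\le2^{-b\gamma}$. This is at most $\tau/4$ for large $b$. These events are independent for different blocks, so at most $\tau N_{\rm b}/2$ of them occur w.h.p.

Thus at most a fraction $\tau$ of the outer code bits is wrong, and the outer decoder returns $\bs u_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $k_2=\max\{0,\lceil N(D_Q-\rho-\epsilon/4)\rceil\}$. Since $\bs T\sim Q^N$, \eqref{eq:kappa} and Hoeffding's inequality exclude $\mathcal E_\alpha$ w.h.p. Lemmas~\ref{lem:metric} and~\ref{lem:inner} exclude the other two events, which gives b). Part a) is in Proposition~\ref{pr:exact}, and the complexity was bounded in Section~\ref{sec:scheme}. Finally,
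\[
\frac{k_1+k_2}{N}\ge J-\frac\epsilon2+D_Q-\rho-\frac\epsilon4 ,
\]
which is \eqref{eq:rate}.
\end{proof}

\subsection{Discussion of the Rate and the Threshold}

As $\eta\to0$, no shaper with property a) has a better rate than \eqref{eq:rate}, whatever its complexity.

\begin{proposition}
Under the hypotheses of Theorem~\ref{th:main}, every shaper with property a) and vanishing deshaping error has $k/N\le H(P)-\rho+m\eta+o(1)$.
\end{proposition}

\begin{proof}
Take a uniform message. The seed contains $\Pi$ and $\bs s=\sigma(\bs x)$, so Fano's inequality gives
\[
k(1-o(1))-1\le H(\bs x|\bs s,\Pi)=NH(P)-H(\sigma(\bs x)|\Pi).
\]
To bound the last term, generate $\bs x\sim P^N$ from masks $\bs T\sim Q^N$ independent of $\Pi$. Then $H(\sigma(\bs x)|\Pi,\bs T)$ is the expected rank of the starred columns. There are at least $\theta n$ stars w.h.p., so by \eqref{eq:area} this rank is at least $r-n\eta-o(n)$.
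\end{proof}

The threshold has a simple meaning for $m=1$. An affine space of dimension $\ell$ has at least $\ell$ nonconstant coordinates, so its mean weight is at least $\ell/2$. If $\rho>2p$, a space of mean weight $pn$ therefore meets only an exponentially small fraction of the cosets. For a random code and a prescribed random coset, no polynomial-time algorithm is known that finds even one word of weight $pn$ in this range (see \cite{wave}). We do not prove that the threshold is necessary for all polynomial-time shapers.

\section{Bounds on the Decoding Error Probability}\label{sec:bounds}

\subsection{Shaping with an Arbitrary Decoder}

A \emph{syndrome decoder} estimates the channel input $\bs x$ from the output, $\Pi$, and $\sigma(\bs x)$. Let $P_{\rm e}$ be its block error probability under \emph{ideal shaping}, that is, for $\bs x\sim P^N$ and an independent uniform $\Pi$. Our shaper produces the same joint distribution of $(\Pi,\bs x)$, and the receiver knows $\sigma(\bs x)=\bs s$. For every channel and every syndrome decoder, Theorem~\ref{th:main} therefore gives
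\begin{equation}\label{eq:transfer}
\Pr(\hat{\bs u}\ne\bs u)\le P_{\rm e}+2^{-cN}.
\end{equation}
After decreasing $c$, we may also count as an error any word whose composition differs from $P$ by more than a fixed tolerance. Since \eqref{eq:transfer} is an average over seeds, some fixed seed satisfies it for a uniform message. By Markov's inequality, a random seed satisfies it up to a factor $K$ with probability at least $1-1/K$.

For $m=1$ the interleaver can be undone before transmission. The word remains i.i.d.\ and lies in a coset of $\C$ itself.

\subsection{Codes That Approach Capacity}

The hypothesis on $\eta_\C$ holds automatically for good codes. The first half of the next proof is the known fact that the erasure channel is the most capable binary symmetric-output channel of a given capacity \cite{geng}, written for syndromes.

\begin{lemma}\label{lem:good}
Let $(X_j,Y_j)$, $j\in[1:n]$, be independent copies of $(X,Y)$, where $X$ is binary and $H(X|Y)=\theta_0$. Suppose that $\bs X$ can be estimated from $\bs Y$ and $\bs S=\sum_jX_j\bs h_j$ with bit error probability at most $P_{\rm b}\le1/2$. Then, for $\theta_0+1/n<\theta<1$,
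\[
\eta_\C(\theta)\le\frac{r/n-\theta_0+h_2(P_{\rm b})}{\theta-\theta_0-1/n}.
\]
\end{lemma}

\begin{proof}
For independent bits $A$ and $Z$, the entropy $H(Z\oplus A)$ is a convex function of $H(A)$ by Mrs.\ Gerber's lemma \cite{wz}. Hence $H(Z\oplus A)\le(1-H(A))H(Z)+H(A)$. Let $\bs Z$ be a random vector, $U$ a uniform bit, and $\bs h$ a fixed vector, with $\bs Z,A,U$ independent. Conditioning on the coset $\{\bs Z,\bs Z+\bs h\}$ gives
\[
H(\bs Z+A\bs h)\le(1-H(A))H(\bs Z)+H(A)H(\bs Z+U\bs h).
\]

Given $\bs Y=\bs y$, the $X_j$ are independent. Apply the last inequality to each of them in turn. It follows that $H(\bs S|\bs Y=\bs y)$ is at most the expected rank of a set that contains each $j$ independently with probability $H(X|Y=y_j)$. After averaging over $\bs Y$, each $j$ is included independently with probability $\theta_0$. The function $\ell\mapsto\E\rk\mathcal S_\ell$ is concave and nondecreasing, so
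\[
H(\bs S|\bs Y)\le\E\rk\mathcal S_{\ell_0},\qquad \ell_0=\lceil\theta_0n\rceil .
\]

On the other hand, Fano's inequality gives
\[
H(\bs S|\bs Y)=n\theta_0-H(\bs X|\bs Y,\bs S)\ge n\big(\theta_0-h_2(P_{\rm b})\big).
\]
By \eqref{eq:area}, $\sum_{j\ge\ell_0}\eta_j\le r-n\theta_0+nh_2(P_{\rm b})$. This sum has at least $(\theta-\theta_0)n-1$ terms with $j\le\lfloor\theta n\rfloor$, and each of them is at least $\eta_\C(\theta)$.
\end{proof}

Call a family of binary linear codes with rates tending to $R_{\rm c}$ \emph{capacity-achieving} if, for every $\delta>0$, its bit error probability tends to zero on some binary-input memoryless symmetric channel of capacity at most $R_{\rm c}+\delta$. Random linear codes are an example. So are Reed--Muller codes and the extended BCH codes used in \cite{bbk}, by \cite{kkmpsu}.

\begin{corollary}\label{cor:lossless}
Let a capacity-achieving family satisfy $m(1-R_{\rm c})<D(P)$, and let $\epsilon>0$. All its sufficiently long codes of length divisible by $m$ have shapers of complexity $O(n^3)$, with properties a) and b), and of rate at least $H(P)-\rho-\epsilon$.
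\end{corollary}

\begin{proof}
Take $Q$ with $D_Q=D(P)$ and $1-R_{\rm c}<\theta<D_Q/m$. On a symmetric channel every coset can be decoded as well as the code. So Lemma~\ref{lem:good} applies with uniform $X$ and $1-R_{\rm c}-\delta\le\theta_0\le1-R_{\rm c}$, where the upper bound is the converse to the coding theorem. Letting $n\to\infty$ and then $\delta\to0$ gives $\eta_\C(\theta)\to0$. Apply Theorem~\ref{th:main} with $\epsilon/2$ and a sufficiently small $\eta$.
\end{proof}

\subsection{Binary-Input Channels}

Let $W$ be a memoryless channel with input $X\sim{\rm Bernoulli}(p)$, $0<p\le1/2$, and output $Y$. Its \emph{symmetrized channel} $\overline W$ maps a bit $v$ to $(Y,X\oplus v)$. It is symmetric and has capacity $1-H(X|Y)$ \cite{chen}.

\begin{theorem}\label{th:binary}
Suppose that $H(X|Y)<2p$. For every $\epsilon>0$ there are $\delta,c>0$ and $n_0$ with the following property. Let $\C$ be any binary linear code of length $n\ge n_0$ and rate at least $1-H(X|Y)-\delta$, with any decoder whose average block error probability on $\overline W$ is $P_{\rm e}\le\delta$. Then one coset of $\C$ contains a code of rate at least $I(X;Y)-\epsilon$ whose average error probability on $W$ is at most $P_{\rm e}+2^{-cn}$. Words of weight outside $[(p-\epsilon)n,(p+\epsilon)n]$ are counted as errors. Encoding takes $O(n^3)$ operations. Decoding takes one call to the given decoder and $O(n^3)$ other operations.
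\end{theorem}

\begin{proof}
The given decoder yields a syndrome decoder. Choose $\bs z$ uniformly in the coset of $\bs x$. Then $\bs v=\bs x\oplus\bs z$ is a uniform codeword independent of $(\bs x,\bs y)$. For i.i.d.\ $\bs x$, the pair $(\bs y,\bs z)$ is the output of $\overline W$ on input $\bs v$. Decode it and return $\hat{\bs v}\oplus\bs z$. The error probability is $P_{\rm e}$, and the choice of $\bs z$ can be made part of the seed.

Let $\theta_0=H(X|Y)$ and $\theta=(\theta_0+2p)/2$. For $\delta\le1/2$ and large $n$, Lemma~\ref{lem:good} gives
\[
\eta_\C(\theta)\le\eta:=\frac{2(\delta+h_2(\delta))}{\theta-\theta_0}.
\]
Take $Q$ from Example~\ref{ex:binary}. Choose $\delta$ so small that $\lambda=p(1-2p)\eta$ satisfies $\lambda<1/2$ and $\delta+h_2(\lambda)+\lambda\le\epsilon/2$. Since $\rho\le\theta_0+\delta$, Theorem~\ref{th:main} with $\epsilon/2$ gives a rate of at least $h_2(p)-\theta_0-\epsilon=I(X;Y)-\epsilon$. Fix a seed that satisfies \eqref{eq:transfer}.
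\end{proof}

The hypothesis is equivalent to $I(X;Y)>h_2(p)-2p$. The right side is largest at $p=1/5$, where it equals $\log(5/4)$. The theorem therefore covers every input distribution with $I(X;Y)>\log(5/4)$, including those imposed by a power constraint.

A binary-input discrete channel of positive capacity has an optimal input with both probabilities at least $1/e$ \cite{majani}. The function $h_2(p)-2p$ decreases for $p>1/5$, and $h_2(1/e)-2/e<0.214$. Hence the theorem reaches the capacity of every such channel whose capacity is at least $0.214$ bit.

For instance, spatially coupled LDPC codes approach the capacity of $\overline W$ under belief propagation \cite{kru}. Adding the parity checks of a code from F2 removes their residual bit errors. If $H(X|Y)<2p$, these codes thus approach $I(X;Y)$ in a single block, with polynomial-time encoding and decoding.

\subsection{PAM on the AWGN Channel}

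\begin{theorem}\label{th:awgn}
Let ${\rm SNR}>4e-1$, which holds at 10 dB and above, and let $\epsilon>0$. There are an equispaced Gray-labeled $2^m$-PAM constellation and a code rate with the following property. With probability tending to one as $N\to\infty$, a random linear code of this rate has a shaper of complexity $O(n^3)$ that meets the power constraint, has rate at least $\frac12\log(1+{\rm SNR})-\epsilon$, and has vanishing error probability under typical-set decoding.
\end{theorem}

\begin{proof}
Let $Z$ be standard Gaussian with density $g$. For an integer $j$, put $m=2j+1$, $\Delta=2^{-j}\sqrt{2\pi}$, and $A=2^j\sqrt{2\pi}$. Condition $Z$ on $|Z|\le A$, and round it to the midpoint of its cell in the partition of $[-A,A]$ into $2^m$ cells of length $\Delta$. Call the result $X$ and its distribution $P$. As $j\to\infty$, $X$ tends to $Z$ in distribution and in second moment.

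For $i\in[1:j]$ put $\ell=2^i\Delta$. Since $g$ decreases on $[0,\infty)$, the quantities in \eqref{eq:pam} satisfy
\[
\mu_i\ge2\ell\sum_{t=1}^{A/\ell}g(t\ell)
\ge\ell\sum_{t\in\mathbb Z}g(t\ell)-\ell g(0)-\Pr(|Z|>A).
\]
By Poisson summation, the first term on the right equals $\sum_{t\in\mathbb Z}e^{-2\pi^2t^2/\ell^2}\ge1$. Also $\ell g(0)=2^{i-j}$. Hence $D(P)\ge j-1-o(1)$.

Adding a uniform variable on $[-\Delta/2,\Delta/2]$ to $X$ and using the Gaussian bound on differential entropy gives
\[
H(P)\le\tfrac12\log(2\pi e)-\log\Delta+o(1)=j+\tfrac12\log e+o(1).
\]
Therefore $H(P)-D(P)\le\frac12\log(4e)+o(1)$.

Scale $X$ to have power slightly below the limit, and let $Y$ be the channel output. Mutual information is lower semicontinuous. So for a small enough power margin and large $j$, $I(X;Y)$ exceeds both $\frac12\log(1+{\rm SNR})-\epsilon/3$ and $H(P)-D(P)$. The latter means $H(X|Y)<D(P)$. Choose $\rho_0<H(X|Y)+\epsilon/3$ and $\theta$ with
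\[
H(X|Y)<\rho_0<m\theta<D(P).
\]

Take a uniform parity-check matrix with $r=\lfloor\rho_0N\rfloor$ rows. Any given $\lfloor\theta n\rfloor$ columns fail to span $\F^r$ with probability at most $2^{r-\lfloor\theta n\rfloor}\to0$. So the matrix has full rank with probability tending to one, and $\eta_\C(\theta)\to0$ in probability.

Each wrong word has the syndrome of $\bs x$ with probability $2^{-r}$, and at most $2^{N(H(X|Y)+o(1))}$ words are conditionally typical. Thus $P_{\rm e}\to0$ in probability. Apply Theorem~\ref{th:main}, with $D_Q=D(P)$ and total loss at most $\epsilon/3$, and then \eqref{eq:transfer}. A word that exceeds the power limit has an atypical composition. It is counted as an error and replaced by a fixed admissible word of the coset.
\end{proof}

Approaching capacity with random coset codes and PAM is also the aim of \cite[Conjecture~1]{bbk}. That conjecture concerns minimum-energy selection, which our shaper does not perform, so Theorem~\ref{th:awgn} is not a proof of it.

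\section{Numerical Results}\label{sec:num}

For the $(3,d_{\rm c})$-regular LDPC ensemble and $\theta$ above the MAP erasure threshold, the limiting EXIT function is given by density evolution \cite{maxwell}. The limit of $\eta_\C(\theta)$ is then $1-y^3$, where $y$ is the largest root in $[0,1]$ of
\[
y=1-(1-\theta y^2)^{d_{\rm c}-1}.
\]
Table~\ref{tab:ldpc} evaluates \eqref{eq:rate} for on-off keying, with $\theta\to2p$ and $\epsilon\to0$. The entries are asymptotic values, not simulation results. For comparison we include systematic encoding with uniform parity bits and the same average weight $p$, whose rate is $(1-\rho)h_2\big((p-\rho/2)/(1-\rho)\big)$.

\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Message bits per signal for regular LDPC codes}
\label{tab:ldpc}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Code & $p$ & $\eta$ & Uniform parity & Bound \eqref{eq:rate} & $h_2(p)-\rho$\\ \hline
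$(3,6)$ & 0.35 & 0.0077 & 0.361 & 0.424 & 0.434\\ \hline
$(3,9)$ & 0.30 & 0.0020 & 0.481 & 0.544 & 0.548\\ \hline
$(3,12)$ & 0.20 & 0.0115 & 0.352 & 0.455 & 0.472\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}

Below the redundancy threshold $D(P)$, the parity bits of any capacity-achieving family of binary linear codes can be shaped in cubic time, with arbitrarily small rate loss and with the error probability of ideal shaping up to an exponentially small term. The ECC needs no shaping subcode and no special encoder structure. In contrast to \cite{bbk}, the deshaper is nonlinear, and our guarantees are asymptotic. It remains open whether near-linear time is possible for sparse codes, and which codes can be shaped efficiently when $\rho>D(P)$.

\begin{thebibliography}{99}

\bibitem{pas} G.~B\"ocherer, F.~Steiner, and P.~Schulte, ``Bandwidth efficient and rate-matched low-density parity-check coded modulation,'' \emph{IEEE Trans. Commun.}, vol.~63, no.~12, 2015.

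\bibitem{git} A.~D. Git, B.~Matuz, and F.~Steiner, ``Protograph-based LDPC code design for probabilistic shaping with on-off keying,'' arXiv:1901.03285, 2019.

\bibitem{forney92} G.~D. Forney, Jr., ``Trellis shaping,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.

\bibitem{llps} G.~B\"ocherer, D.~Lentner, A.~Cirino, and F.~Steiner, ``Probabilistic parity shaping for linear codes,'' arXiv:1902.10648, 2019.

\bibitem{bbk} I.~Bocharova, M.~F. Bollauf, and B.~Kudryashov, ``Coset shaping: Constructions and bounds,'' arXiv:2601.05652, 2026.

\bibitem{wiegart} T.~Wiegart, L.~Wang, D.~Lentner, and R.~D. Wesel, ``Probabilistic shaping for asymmetric channels and low-density parity-check codes,'' arXiv:2305.13376, 2023.

\bibitem{lentner} D.~Lentner, T.~Wiegart, and R.~D. Wesel, ``Efficient probabilistic parity shaping for irregular repeat-accumulate LDPC codes,'' arXiv:2508.19696, 2025.

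\bibitem{honda} J.~Honda and H.~Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{mhu} M.~Mondelli, S.~H. Hassani, and R.~Urbanke, ``How to achieve the capacity of asymmetric channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018.

\bibitem{lego} N.~Ghaddar, S.~Ganguly, L.~Wang, and Y.-H. Kim, ``A Lego-brick approach to coding for network communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{muramatsu} J.~Muramatsu, ``Channel coding and lossy source coding using a generator of constrained random numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{prange} E.~Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Inf. Theory}, vol.~8, no.~5, 1962.

\bibitem{kt} A.~V. Kuznetsov and B.~S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Peredachi Inf.}, vol.~10, no.~2, 1974.

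\bibitem{khattar} T.~Khattar \emph{et al.}, ``Verifiable quantum advantage via optimized DQI circuits,'' arXiv:2510.10967, 2025.

\bibitem{wave} T.~Debris-Alazard, N.~Sendrier, and J.-P. Tillich, ``Wave: A new family of trapdoor one-way preimage sampleable functions based on codes,'' in \emph{Proc. ASIACRYPT}, 2019.

\bibitem{augustino} B.~Augustino \emph{et al.}, ``No exponential quantum advantage for decoded quantum interferometry with local quantum decoders,'' arXiv:2611.12718, 2026.

\bibitem{forney66} G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{metropolis} N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E.~Teller, ``Equation of state calculations by fast computing machines,'' \emph{J. Chem. Phys.}, vol.~21, 1953.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.

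\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\bibitem{sipser} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.

\bibitem{exit} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~11, 2004.

\bibitem{geng} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, 1973.

\bibitem{kkmpsu} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

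\bibitem{chen} J.~Chen, D.-K. He, and A.~Jagmohan, ``The equivalence between Slepian--Wolf coding and channel coding under density evolution,'' \emph{IEEE Trans. Commun.}, vol.~57, no.~9, 2009.

\bibitem{majani} E.~E. Majani and H.~Rumsey, ``Two results on binary-input discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1991.

\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{maxwell} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, 2008.

\end{thebibliography}

\end{document}
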